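# Sensor Noise in Digital Multi-HIGS Control of Negative Imaginary Systems: Bimodal Self-Excitation and a Trimodal Bound at Low Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bimodal and trimodal discrete-time hybrid integrator-gain systems (HIGS) share a storage function and stabilize negative imaginary (NI) plants under the same conditions. We ask whether they also hold the plant equally still when the sensor is noisy, and show that they do not. Let the controller output be scaled by a small gain $g$. For a trimodal multi-HIGS, any minimal sampled linear NI plant without a pole at $z=1$, and any i.i.d. noise with finite second moment, the long-run mean square of the plant state is $O(g)$. In a bimodal HIGS, Gaussian white noise creates negative damping, which we compute explicitly in the limit of small integrator frequency. Consider an observable collocated structure whose damping is at most $g$ times the sampling period. If the sampling period and the ratios of integrator frequency to gain value are small enough, then as $g\to0$ the bimodal multi-HIGS sustains a vibration exceeding any prescribed multiple of the noise level. The same loop is asymptotically stable without noise.

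## I. INTRODUCTION

A hybrid integrator-gain system (HIGS) is an integrator whose input-output pair is confined to a sector [2]. In discrete time, one integration step can leave the sector on either side, so a rule is needed to bring it back. The bimodal HIGS always returns to the gain line [3]. The trimodal HIGS returns to the nearer boundary, which may be the zero line [4].

Negative imaginary (NI) theory [5] treats flexible structures with collocated force actuators and position sensors. Its sampled-data version [6] was applied to the bimodal HIGS in [7]. Shi, Dadkhah, Petersen and Moheimani [1] proved that bimodal and trimodal multi-HIGS stabilize multivariable NI plants under identical hypotheses. In their experiments on a MEMS force sensor, the two controllers gave the same frequency responses, but the trimodal control signal was about four times less noisy near equilibrium. Their theorems do not distinguish the two controllers.

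This raises a question: *does the choice of rule only change the noise in the control signal, or can it change what the plant does?* Existing results do not decide this. The criteria in [4] certify input-to-state stability, but do not determine the stationary response to noise. High-frequency input content is known to reduce the effective gain of a HIGS [8], [9], and dither is known to reshape a static nonlinearity [10]. We know of no earlier result on the sign of the damping that a HIGS provides under random noise.

We answer the question for a small controller gain $g$.

- With Gaussian white noise, fast sampling and small integrator frequencies, a bimodal multi-HIGS excites every observable collocated structure that is undamped or sufficiently lightly damped. The vibration can be arbitrarily large relative to the noise, and it persists as $g\to0$ (Theorem 1).
- With any i.i.d. noise of finite second moment, a trimodal multi-HIGS keeps the mean stored energy at $O(g)$ for every plant covered by the stability theorems of [1]. The constant does not depend on the shape of the noise distribution (Theorem 2).

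The proofs borrow several ideas. We construct stationary trajectories by coalescence, as in [11]. Theorem 1 uses stochastic averaging and an exponential test function, in the manner of [12]. The storage function for Theorem 2 compares a trajectory with a family of reference trajectories, as do the adapted Kruzhkov entropies of [13] and Hilpert's inequality for hysteresis [14].

Section II describes the loop. Sections III and IV treat the bimodal and trimodal controllers. Section V returns to the measurements of [1], and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $a_+=\max\{a,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Q=1-\Phi$. Constants $c>0$ and $\rho\in(0,1)$ may change from line to line.

## II. PRELIMINARIES

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k,y_k\in\mathbb R^p$.

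**Definition 1** [6]. The plant (1) is *zero-order hold NI* (ZOH-NI), with storage function $V(x)=\frac12x^\top Px$ and $P=P^\top>0$, if for all states and inputs
$$V(x_{k+1})-V(x_k)\le u_k^\top(y_{k+1}-y_k).\tag{2}$$

**Lemma 1** [6]. If $\det(I-A)\ne0$, then (2) holds if and only if $A^\top PA\le P$ and $C=B^\top(I-A)^{-\top}P$.

A HIGS with gain value $\kappa$ and integrator frequency $\omega$, where $0<\omega\le\kappa$, maps an input $e_k$ to the output $v_k=f(v_{k-1},e_k)$. The bimodal rule is
$$f(v,e)=\begin{cases}v+\omega e,&\text{if }v+\omega e\text{ lies in the closed interval between }0\text{ and }\kappa e,\\ \kappa e,&\text{otherwise.}\end{cases}\tag{3}$$
The three cases of the trimodal rule in [1] combine into
$$f(v,e)=\operatorname{median}\{0,\ \kappa e,\ v+\omega e\}.\tag{4}$$
Both rules are odd and positively homogeneous, and take values between $0$ and $\kappa e$. Both satisfy
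$$f(v,e)=\min\{\kappa e,\ v+\omega e\}\qquad(v,e\ge0).\tag{5}$$

We close the loop through $p$ parallel channels with parameters $\kappa_i,\omega_i$:
$$v_k^{[i]}=f_i\big(v_{k-1}^{[i]},\,y_k^{[i]}+\eta_k^{[i]}\big),\qquad u_k=gv_k,\qquad 0<g\le1.\tag{6}$$
The noise vectors $\eta_k$, $k\in\mathbb Z$, are i.i.d., and $\mathcal G_k$ is the $\sigma$-algebra that they generate up to time $k$. The initial values $x_0$ and $v_{-1}$ are deterministic.

The signal $u_k$ is itself the output of a multi-HIGS, with parameters $g\kappa_i,g\omega_i$. Suppose that (1) is minimal and ZOH-NI, with $\det(I-A)\neq0$. By [1, Theorems 3 and 5], the noise-free loop is asymptotically stable under either rule if $\operatorname{diag}\{(g\kappa_i)^{-1}\}>C(I-A)^{-1}B$. This condition holds for all small $g$.

## III. BIMODAL DISCRETE-TIME HIGS WITH SENSOR NOISE

We first compute the mean work done by one noisy channel along a slowly varying signal. We then show that this work sustains a vibration in closed loop.

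### A. Bimodal single HIGS and negative damping

A bimodal channel is $\kappa$ times a channel with gain value $1$ and integrator frequency $\epsilon=\omega/\kappa$. Consider the latter with input $e_k=s_k+\eta_k$, where $s$ is bounded and deterministic and $\eta_k$ is standard normal. Constants in this subsection may depend on bounds on the signal, but not on $\epsilon$.

Call $k$ a *renewal time* if
$$e_{k-2}>0,\qquad 0<-e_k<e_{k-1}.\tag{7}$$
At such a time, $v_{k-2}\ge0$, and $v_{k-1}\ge\epsilon e_{k-1}$ by (5). Thus $v_{k-1}+\epsilon e_k>0>e_k$, and $v_k=e_k$ whatever the earlier state was. On disjoint triples of samples, the events (7) are independent and have probabilities bounded away from zero. Waiting times for a renewal therefore have geometric tails.

For an input defined on $\mathbb Z$, define $w_k$ by running (3) from the latest renewal time $j\le k$, starting with $w_j=e_j$. Every trajectory started at time $0$ agrees with $w$ from the first renewal time $j\ge2$ onward.

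This definition also makes sense for $\epsilon=0$. In that case, $w_k$ is the sample of smallest modulus in the current run of inputs of equal sign.

For a constant signal $s$, define
$$\begin{aligned}\mu_\epsilon(s)&=\mathbb Ew_0,& h_{\epsilon,j}(s)&=\mathbb E[w_0\eta_{-j}],\\ \gamma_\epsilon(s)&=\sum_{j\ge0}(2j+1)h_{\epsilon,j}(s),\quad& D_\epsilon(s)&=\sum_{j\in\mathbb Z}\operatorname{Cov}(w_0,w_j).\end{aligned}\tag{8}$$
The next lemma identifies $\gamma$ as a damping coefficient and $D$ as a diffusion coefficient. For comparison, a unit static gain has $\gamma=D=1$.

**Lemma 2.** (i) The number $h_{\epsilon,j}(s)$ is the derivative of $\mathbb Ew_0$ with respect to $s_{-j}$ at the constant signal $s$, and $\mu_\epsilon'=\sum_jh_{\epsilon,j}$. The functions $\gamma_0$ and $D_0$ are continuous.

(ii) Let $z\in C^2(\mathbb R)$ and $r\geq 0$, with $r,|z|,|\dot z|,|\ddot z|$ bounded by a fixed constant. For an integer $L$ with $LT^2\le1$, put
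$$s_k=rz(kT),\qquad\delta_k=z((k+1)T)-z(kT),\qquad\zeta=\sum_{k=0}^{L-1}\delta_kv_k.$$
As $(T,\epsilon)\to0$, uniformly in $z,r,L$ and $v_{-1}$,
$$\mathbb E\zeta=-\frac{rT}2\int_0^{LT}\gamma_0(rz)\dot z^2\,dt+O(|z(LT)-z(0)|)+o(1),\tag{9}$$
$$\operatorname{Var}\zeta=T\int_0^{LT}D_0(rz)\dot z^2\,dt+o(1).\tag{10}$$
Moreover,
$$\mathbb Ee^{t(\zeta-\mathbb E\zeta)}\le e^{cLT^2t^2}\qquad(t\in\mathbb R).\tag{11}$$

*Proof.* **Regularity.** Write $w_k=\sum_{l\ge2}w_{k,l}$, where $w_{k,l}$ equals $w_k$ if the latest renewal time is $k-l+2$, and equals zero otherwise. Then $w_{k,l}$ is a function of $e_{k-l},\dots,e_k$. Since $|w_k|\le|e_k|$, its $L^4$ norm is at most $c\rho^l$.

Differentiating the Gaussian density shows that $\mathbb Ew_{k,l}$ is smooth in the signal, although (3) is discontinuous. Its derivative in $s_{k-j}$ is $\mathbb E[w_{k,l}\eta_{k-j}]$, and all its first and second partial derivatives are $O(\rho^l)$. Likewise, the first partial derivatives of $\mathbb E[w_{k,l}w_{k-j,l'}]$ are $O(\rho^{l+l'})$. Since $w_{k,l}$ is independent of $\mathcal G_{k-j}$ for $l<j$,
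$$|h_{\epsilon,j}|+|\operatorname{Cov}(w_k,w_{k-j})|\le c\rho^j.$$
These estimates prove (i).

The renewal times do not depend on $\epsilon$. The rule (3) is continuous in $(\epsilon,v,e)$ wherever $\epsilon=0$ and $ve\ne0$. Hence, as $\epsilon\to0$, $w_k$ converges almost surely to its value for $\epsilon=0$. Each term in (8) then converges by dominated convergence, and is locally Lipschitz in $s$ uniformly in $\epsilon$. Thus $\gamma_\epsilon\to\gamma_0$ and $D_\epsilon\to D_0$ locally uniformly.

**Mean and variance.** Replacing $v$ by $w$ changes $\zeta$ by $O(T)$ in $L^2$. Since $s_{k-j}-s_k=-jr\delta_k+O((j+1)^2T^2)$, Taylor's formula gives
$$\mathbb Ew_k=\mu_\epsilon(s_k)-r\delta_k\sum_jjh_{\epsilon,j}(s_k)+O(T^2),$$
$$\mu_\epsilon(s_k)\delta_k=\int_{z(kT)}^{z((k+1)T)}\mu_\epsilon(rt)\,dt-\frac r2\mu_\epsilon'(s_k)\delta_k^2+O(T^3).$$
Summing over $k$, we obtain
$$\mathbb E\zeta=\int_{z(0)}^{z(LT)}\mu_\epsilon(rt)\,dt-\frac r2\sum_k\gamma_\epsilon(s_k)\delta_k^2+O(T).$$

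Next, $\operatorname{Cov}(w_k,w_{k+j})$ differs from its value for the constant signal $s_k$ by $O(\min\{(|j|+1)T,\rho^{|j|}\})$. Also, $\delta_{k+j}=\delta_k+O(|j|T^2)$. Hence $\operatorname{Var}\zeta=\sum_kD_\epsilon(s_k)\delta_k^2+o(1)$. Passing from Riemann sums to integrals gives (9) and (10).

**Exponential moment.** Replace $\eta_k$ by an independent copy. This changes $v_l$ only for $l$ between $k$ and the first renewal time at or after $k+3$. For $l>k$, the change is at most $|e_l|$. Consequently,
$$\big|\mathbb E[\zeta\mid\mathcal G_k]-\mathbb E[\zeta\mid\mathcal G_{k-1}]\big|\le cT(1+|\eta_k|).$$
A centered variable with this bound has moment generating function at most $e^{cT^2t^2}$ [15, Prop. 2.5.2]. Applying this conditionally to the $L$ martingale differences proves (11). ∎

**Lemma 3.** We have $\gamma_0(s)=\Gamma(s)+\Gamma(-s)$, where
$$\Gamma(s)=\frac{\Phi(s)}{Q(s)}-\varphi(s)\int_{-\infty}^s\frac{\Phi(t)(3-\Phi(t))}{Q(t)^2}\,dt.\tag{12}$$
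Furthermore, with an absolute constant $c$,
$$\gamma_0(s)\sim-\frac1{2s^2Q(|s|)}\quad(|s|\to\infty),\qquad 0\le D_0(s)\le\frac c{Q(|s|)}.\tag{13}$$
Finally, $D_0(0)>0$, and $D_0$ does not vanish identically on any interval.

*Proof.* Let $\epsilon=0$. Summing over the length of the current run gives, for $t\ge0$,
$$\mathbb P(w_0>t)=\sum_{l\ge1}Q(s_{-l})\prod_{i=0}^{l-1}\Phi(s_{-i}-t).\tag{14}$$
Integrate over $t\ge0$ and differentiate in $s_{-j}$ at a constant signal. The result is
$$h_j^+(s)=Q(s)\int_0^{\Phi(s)}\frac{u^j}{1-u}\,du-\mathbf 1_{\{j\ge1\}}\varphi(s)\int_{-\infty}^s\Phi(t)^j\,dt.$$
By oddness, $h_{0,j}(s)=h_j^+(s)+h_j^+(-s)$. Formula (12) now follows from
$$\sum_{j\ge0}(2j+1)u^j=\frac{1+u}{(1-u)^2},\qquad\frac d{du}\frac u{(1-u)^2}=\frac{1+u}{(1-u)^3}.$$

The integrand in (12) equals
$$\Big(\frac1{\varphi Q}\Big)'+\frac{1-tQ/\varphi-Q-Q^2}{Q^2}.$$
The expansion of Mills' ratio gives $1-tQ/\varphi\sim t^{-2}$ as $t\to\infty$. By l'Hôpital's rule, the integral of the second term over $[0,s]$ is asymptotic to $1/(2s^3Q(s)^2)$. Therefore
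$$\Gamma(s)=\frac{\Phi(s)-1}{Q(s)}-\frac{1+o(1)}{2s^2Q(s)}+O(\varphi(s))\qquad(s\to\infty).$$
Since $\Gamma(-s)\to0$, this proves the first part of (13).

For a constant signal, (14) equals $Q(s)\Phi(s-t)/Q(s-t)$. The derivative of $\log(\Phi/Q)$ is bounded below by some $c_0>0$, so this probability is at most $e^{-c_0t}$. The negative tail obeys the same bound. Hence $\mathbb Ew_0^4$ is bounded uniformly in $s$.

The event that $e_1,\dots,e_j$ all have the same sign has probability at most $\Phi(|s|)^{j-1}$. Outside this event, $w_j$ is determined by those inputs. Hölder's inequality gives $|\operatorname{Cov}(w_0,w_j)|\le c\,\Phi(|s|)^{(j-1)/4}$, and summation gives the upper bound on $D_0$.

Apply the Cauchy-Schwarz inequality to the covariance of $\sum_{k<N}w_k$ and $\sum_{k<N}\eta_k$, and let $N\to\infty$. This yields $D_0\ge(\mu_0')^2$. Summing the $h_{0,j}$ gives
$$\mu_0'(s)=1-\varphi(s)\Big(\int_{-\infty}^s\frac\Phi Q\,dt+\int_{-\infty}^{-s}\frac\Phi Q\,dt\Big).$$
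This function is real analytic, and $\mu_0'(0)\ge1-4\varphi(0)^2=1-2/\pi>0$. The last assertions follow. ∎

**Remark 1.** The negative sign in (13) has a simple interpretation. After a change of sign, the bimodal output jumps to the new sample and then follows a running minimum. A larger signal makes the runs longer, and for large signals this lowers the mean output. A decreasing characteristic followed with a lag acts as negative damping. The energy comes from the noise, since the dissipation inequality of [1] is stated in terms of $s+\eta$.

### B. Control of NI systems using bimodal multi-HIGS

Consider the structure
$$\dot x=(J-R)(x-C^\top u),\qquad y=Cx,\tag{15}$$
where $J=-J^\top$ is nonsingular, $(J,C)$ is observable, and $R=R^\top\ge0$ is the damping. A linear mechanical system with positive definite mass and stiffness matrices and collocated forces and positions takes this form in coordinates where its energy is $\frac12\|x\|^2$.

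Sampling with period $T$ gives (1) with $A=e^{(J-R)T}$ and $B=(I-A)C^\top$. For small $T$ and $\|R\|$, this plant is minimal and satisfies $\det(I-A)\ne0$. By Lemma 1, it is ZOH-NI with $P=I$.

**Theorem 1.** Fix $J$, $C$ and $\kappa_1,\dots,\kappa_p$, and let $\eta_k\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. For every $r_*>0$, there is $T_0>0$ with the following property. Suppose that $0<T\le T_0$ and $0<\omega_i/\kappa_i\le T_0$ for all $i$. Then for every $\beta>0$, there is $g_0>0$ such that the bimodal loop (6) satisfies
$$\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb P\big(\|x_k\|\le r_*\sigma\big)\le\beta\tag{16}$$
for all $0<g\le g_0$, all $R$ with $\|R\|\le gT$, and all initial states.

*Proof.* By homogeneity, take $\sigma=1$. We construct a bounded function of $\|x\|$ whose expectation increases by a fixed amount whenever $\|x\|\le r_*$, and can decrease only negligibly elsewhere.

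**Step 1 (drift and diffusion).** For a unit vector $\xi$, let $z(t)=Ce^{Jt}\xi$. For $r\ge0$, define the continuous functions
$$m(r,\xi)=-r-\frac r2\sum_i\kappa_i\int_0^1\gamma_0(rz_i)\dot z_i^2\,dt,\qquad b(r,\xi)=\sum_i\kappa_i^2\int_0^1D_0(rz_i)\dot z_i^2\,dt.$$
Observability and $J\xi\ne0$ imply that $z$ is not constant on $[0,1]$. Thus $b>0$ by Lemma 3, and $\sum_i\int_0^1z_i^2\dot z_i^2\,dt$ is bounded away from zero on the unit sphere.

By (13), there are $c_1,c_2>0$ such that
$$-\gamma_0(s)\ge\frac{c_1D_0(s)}{1+s^2}+s^2-c_2\qquad(s\in\mathbb R).$$
Hence there are $\alpha,c_3,c_4>0$ with $m\ge\alpha b/r+c_3r^3-c_4r$ for $r\ge1$. We may enlarge $r_*$ so that $m\ge\alpha b/r+1$ for $r\ge r_*$.

By compactness, there is $\psi_0>0$ with $m+\psi_0b/2\ge1$ for $r\le r_*$. Choose a bounded Lipschitz function $\psi$ on $[0,\infty)$ that equals $\psi_0$ on $[0,r_*]$, is at least $-\alpha/r$ on $[r_*,r_*+1]$, and equals $-\alpha/r$ afterwards. Then
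$$m(r,\xi)+\tfrac12\psi(r)b(r,\xi)\ge1\qquad\text{for all }r,\xi.\tag{17}$$
Put $\Psi(r)=\int_0^r\psi$. Since $\Psi(r)\to-\infty$, we can fix $r_1\ge r_*+1$ with $\Psi(r_1)\le-1$.

**Step 2 (one block in open loop).** Let $0<\tau<1/2$. In this step, constants do not depend on $\tau$, and $o(1)$ refers to $T_0\to0$ with $\tau$ fixed.

The function $e^{Jt}$ is almost periodic, so the times at which $\|e^{Jt}-I\|\le\tau^2/2$ have bounded gaps. For small $T$, we can therefore choose an integer $L$ with
$$LT^2=\tau+o(1),\qquad\|e^{JLT}-I\|\le\tau^2.$$
For $r\le2r_1$, drive the controller by $rz(kT)+\eta_k$ from any initial state, and put
$$\zeta=\sum_{k=0}^{L-1}\big(z((k+1)T)-z(kT)\big)^\top v_k-LT^2r.\tag{18}$$
The channels are independent. Applying Lemma 2 and splitting $[0,LT]$ into unit intervals gives
$$\mathbb E\zeta=T\sum_{l<\lfloor LT\rfloor}m(r,e^{Jl}\xi)+O(\tau^2)+o(1),\qquad\operatorname{Var}\zeta=T\sum_{l<\lfloor LT\rfloor}b(r,e^{Jl}\xi)+o(1).$$
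In particular, $\mathbb E\zeta=O(\tau)+o(1)$. Then (11) gives $\mathbb E[|\zeta|^3e^{|\psi(r)\zeta|}]=O(\tau^{3/2})+o(1)$. By Taylor's formula and (17),
$$\mathbb E\int_0^\zeta e^{\psi(r)t}\,dt\ge\tau-c\tau^{3/2}-o(1).$$
Fix $\tau$, and then $T_0$, so small that
$$\mathbb E\int_0^\zeta e^{\psi(r)t}\,dt\ge\frac\tau2\tag{19}$$
for all $r\le2r_1$, all $\xi$, and all controller states.

**Step 3 (one block in closed loop).** From now on, $T$, $L$ and the $\omega_i$ are fixed, and constants may depend on them. Start the loop at $x_0=r\xi$, with any $r\ge0$, and put $Y=r+\sum_{k<L}\|\eta_k\|$. The state equation is
$$x_{k+1}=e^{JT}x_k+g(I-e^{JT})C^\top v_k+(A-e^{JT})(x_k-gC^\top v_k).$$
Here $\|A-e^{JT}\|\le T\|R\|\le gT^2$ and $\|v_k\|\le c(\|x_k\|+\|\eta_k\|)$. Induction gives
$$\|x_k-re^{JkT}\xi\|\le cgY\qquad(k\le L).$$

Take the inner product of the state equation with $e^{J(k+1)T}\xi$ and sum over $k$. With $Z=(\|x_L\|-r)/g$, we obtain
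$$Z\ge\zeta_g-cgY,\qquad|Z|+|\zeta_g|\le cY,\tag{20}$$
where $\zeta_g$ is (18) evaluated on the closed-loop controller outputs.

The variables $\zeta_g$ and $\zeta$ are the same function of the controller inputs. For $r\le2r_1$, the relative entropy of the closed-loop law of these $L$ inputs with respect to their open-loop law is
$$\frac12\sum_{k<L}\mathbb E\|y_k-rz(kT)\|^2=O(g^2).$$
By Pinsker's inequality, the laws of $\zeta_g$ and $\zeta$ differ by $O(g)$ in total variation. Their exponential moments of each order are uniformly bounded. Hence, for small $g$, (19) holds for $\zeta_g$ with $\tau/3$ in place of $\tau/2$.

**Step 4 (test function).** For $g<\alpha$, let $F(r)=g^{-1}\int_0^re^{\Psi(t)/g}\,dt$. Then
$$F(\|x_L\|)-F(r)=e^{\Psi(r)/g}\int_0^Ze^{(\Psi(r+gt)-\Psi(r))/g}\,dt.$$
The exponent in the integral is $O(|t|)$ and equals $\psi(r)t+O(gt^2)$. By (20), the integral is at least $\int_0^{\zeta_g}e^{\psi(r)t}dt-cge^{cY}$. Thus, for small $g$ and $r\le2r_1$,
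$$\mathbb EF(\|x_L\|)-F(r)\ge\frac\tau4e^{\Psi(r)/g}\ge\frac\tau4\mathbf 1_{\{r\le r_*\}}.$$

Now let $r>2r_1$. The definition of $\Psi$ gives
$$F(\infty)-F(r_1)\le\frac{r_1e^{-1/g}}{\alpha-g},$$
and $F(\infty)\le e^{c/g}$ for small $g$. By (20), the event $\|x_L\|<r_1$ requires $cgY>r/2$. For small $g$, its probability is at most $e^{-c'/g^2}$, with $c'>0$ independent of $r$.

Combining the two ranges, from every state of the loop we have
$$\mathbb EF(\|x_L\|)-F(\|x_0\|)\ge\frac\tau4\mathbf 1_{\{\|x_0\|\le r_*\}}-\theta(g),$$
where
$$\theta(g)=\frac{r_1e^{-1/g}}{\alpha-g}+e^{c/g-c'/g^2}\longrightarrow0\qquad(g\to0).$$
Apply this inequality at every time $k<N$, using the Markov property, and sum. The left side telescopes and remains bounded because $F$ is bounded. The left side of (16) is therefore at most $4\theta(g)/\tau$. ∎

## IV. TRIMODAL DISCRETE-TIME HIGS WITH SENSOR NOISE

The trimodal rule preserves the order of trajectories. We use this to build a storage function whose supply rate involves the true signal, and then bound the plant energy.

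### A. Trimodal single HIGS and a noise-dependent storage function

Consider one channel (4), with i.i.d. scalar noise of finite second moment. The median is monotone and commutes with the addition of a constant. Therefore
$$f(v,e)-f(v',e')\le\max\{0,\ \kappa(e-e'),\ v-v'+\omega(e-e')\}.\tag{21}$$
In particular, $f$ is nondecreasing in both arguments and $1$-Lipschitz in the first.

**Lemma 4.** Let $M=1+\lceil\kappa/\omega\rceil$. There are events $\mathcal E_k$, determined by $\eta_{k-2M+1},\dots,\eta_k$ and of probability at least $1/(2M)!$, with the following property. On $\mathcal E_k$, for every $\lambda\in\mathbb R$, the output $v_k$ under the input $\lambda+\eta$ does not depend on $v_{k-2M}$. Moreover, it is a $(\kappa+M\omega)$-Lipschitz function of $\lambda$.

*Proof.* Suppose that $e_1,\dots,e_{M-1}\ge e_M\ge0$. Then $v_1\ge0$, and (5) gives $v_j\ge\min\{\kappa,(j-1)\omega\}e_M$ by induction. Hence $v_M=\kappa e_M$. The same conclusion holds with all signs reversed.

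Put $j=k-M$, and let $\mathcal E_k$ be the event
$$\eta_{j-M+1},\dots,\eta_{j-1}\ \ge\ \eta_j\ \ge\ \eta_k\ \ge\ \eta_{j+1},\dots,\eta_{k-1}.$$
Exchangeability gives the probability bound. On this event, $v_j=\kappa(\lambda+\eta_j)$ if $\lambda\ge-\eta_j$, and $v_k=\kappa(\lambda+\eta_k)$ if $\lambda\le-\eta_j$. By (21), one step turns a Lipschitz constant $\ell\ge\kappa$ into at most $\ell+\omega$. The claim follows on each of the two half-lines, and hence on $\mathbb R$. ∎

Almost surely, the events $\mathcal E_k$ occur arbitrarily far in the past. For each $\lambda$, there is thus a unique two-sided trajectory
$$q_k(\lambda)=f\big(q_{k-1}(\lambda),\lambda+\eta_k\big).$$
It is stationary in $k$, continuous and nondecreasing in $\lambda$, and satisfies $|q_k(\lambda)|\le\kappa|\lambda+\eta_k|$. By (5) and oddness,
$$q_k(\lambda)-\omega\lambda\ \text{ is nondecreasing on each half-line of }\ U_k=\{\lambda:(\lambda+\eta_{k-1})(\lambda+\eta_k)>0\}.\tag{22}$$

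Define
$$H_k(v,s)=\int_s^\infty(v-q_k(\lambda))_+\,d\lambda+\int_{-\infty}^s(q_k(\lambda)-v)_+\,d\lambda,\qquad S_k(v)=H_k(v,0).$$
By (22), $0\le H_k(v,s)\le c(v^2+s^2+\eta_{k-1}^2+\eta_k^2)$. Differentiation in $s$ gives
$$H_k(v,s)=S_k(v)-sv+\int_0^sq_k(\lambda)\,d\lambda.\tag{23}$$
Without noise, $q_k(\lambda)=\kappa\lambda$, and $S_k(v)=v^2/(2\kappa)$ is the storage function of [1].

**Lemma 5.** Let $v_k=f(v_{k-1},s_k+\eta_k)$, where $s_k$ may depend on the noise. Put $\iota_k(s)=\int_0^s(q_k-q_{k-1})\,d\lambda$. Then
$$S_k(v_k)-S_{k-1}(v_{k-1})=s_k(v_k-v_{k-1})-d_k-\iota_k(s_k),\tag{24}$$
where $d_k\ge0$. If $q_{k-1}$ is $\ell$-Lipschitz, then
$$d_k\ge\frac\omega{2\ell(\ell+\omega)}\big(v_{k-1}-q_{k-1}(s_k)\big)^2.\tag{25}$$

*Proof.* Set $d_k=H_{k-1}(v_{k-1},s_k)-H_k(v_k,s_k)$. Then (24) follows from (23). For $\lambda\ge s_k$, (21) gives
$$(v_k-q_k(\lambda))_+\le\big(v_{k-1}-q_{k-1}(\lambda)-\omega(\lambda-s_k)\big)_+.$$
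The mirror inequality holds for $\lambda\le s_k$. Both integrands in $H$ therefore decrease, so $d_k\ge0$.

Let $\Delta=v_{k-1}-q_{k-1}(s_k)$. By symmetry, assume $\Delta\ge0$. The same inequality gives
$$d_k\ge\int_0^\infty\min\{(\Delta-\ell t)_+,\ \omega t\}\,dt=\frac{\omega\Delta^2}{2\ell(\ell+\omega)}.\qquad∎$$

For deterministic $s$, stationarity gives $\mathbb E\iota_k(s)=0$. Unlike the bimodal HIGS, the trimodal HIGS therefore cannot keep supplying energy on average to a prescribed motion. In feedback, however, the motion depends on the noise, and this term must be estimated.

### B. Control of NI systems using trimodal multi-HIGS

**Theorem 2.** Let (1) be minimal and ZOH-NI, with $\det(I-A)\ne0$. There are $c_*,g_*>0$, depending only on the plant and the parameters $\kappa_i,\omega_i$, such that the trimodal loop (6) satisfies
$$\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E\|x_k\|^2\le c_*\,g\,\mathbb E\|\eta_0\|^2\tag{26}$$
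for all $0<g\le g_*$, all initial states, and every i.i.d. noise with finite second moment. The noise need not be centered or independent across channels.

*Proof.* Put $\nu^2=\mathbb E\|\eta_0\|^2$ and $X_k=\mathbb E\|x_k\|^2+\nu^2$. Then $\mathbb E\|v_k\|^2\le cX_k$ and $X_{k+1}\le cX_k$. The powers of $A$ are bounded by Lemma 1. Below, $c$ and $\rho$ do not depend on $g$ or on the noise, and $O(1)$ denotes a quantity bounded as $N\to\infty$.

**Step 1 (energy balance).** Apply Lemma 5 to each channel with $s_k=y_k^{[i]}$. Following the form of the Lyapunov function in [1], let
$$W_k=V(x_k)+g\sum_iS_{k-1}^{[i]}\big(v_{k-1}^{[i]}\big)-gy_k^\top v_{k-1}.$$
By (2) and (24),
$$W_{k+1}-W_k\le-g\sum_i\big(d_k^{[i]}+\iota_k^{[i]}(y_k^{[i]})\big).$$
By (23) and $H_{k-1}\ge0$, we have $W_k\ge V(x_k)-cg(\|x_k\|^2+\|\eta_{k-1}\|^2)$. For small $g$, the sequence $\mathbb EW_k$ is thus bounded below. Hence
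$$\sum_{k<N}\sum_i\mathbb Ed_k^{[i]}\le\sum_{k<N}\sum_i\big|\mathbb E\iota_k^{[i]}(y_k^{[i]})\big|+O(1).\tag{27}$$

In Steps 2 and 3, we fix a channel and omit its index. Let $y_{k|j}$ be that component of the free prediction $CA^{k-j}x_j$.

**Step 2 (energy supplied by the noise).** Replace all noise up to time $j<k$ by an independent copy. By Lemma 4 applied to disjoint windows, $q_k(\lambda)$ changes with probability at most $c\rho^{k-j}$. The change is at most $\kappa|\lambda+\eta_k|$. The Cauchy-Schwarz inequality and stationarity give
$$\big|\mathbb E[q_k(\lambda)-q_{k-1}(\lambda)\mid\mathcal G_j]\big|\le c\rho^{k-j}(|\lambda|+\nu+|\eta_j|).$$
For $j=k-1$, this follows directly from the bound on $|q_k|$ and $|q_{k-1}|$.

Both $y_{k|j}$ and $y_{k|j+1}$ are $\mathcal G_j$-measurable. They are bounded by $c(\|x_j\|+\|\eta_j\|)$ and differ by at most $cg\|v_j\|$. Also, $y_{k|k}=y_k$, and $y_{k|0}$ is deterministic. Therefore
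$$|\mathbb E\iota_k(y_k)|=\Big|\sum_{j=0}^{k-1}\mathbb E\int_{y_{k|j}}^{y_{k|j+1}}\mathbb E[q_k(\lambda)-q_{k-1}(\lambda)\mid\mathcal G_j]\,d\lambda\Big|\le cg\sum_{j=0}^{k-1}\rho^{k-j}X_j.$$
Together with (27), this yields
$$\sum_{k<N}\mathbb Ed_k\le cg\sum_{k<N}X_k+O(1).\tag{28}$$

**Step 3 (dissipation controls motion).** On $\mathcal E=\mathcal E_{k-2}$, both $q_{k-1}$ and $q_k$ are $(\kappa+(M+2)\omega)$-Lipschitz. Also, $|v_k-q_k(y_k)|\le|v_{k-1}-q_{k-1}(y_k)|$ by (21). Applying (25) at times $k$ and $k+1$ gives
$$\mathbf 1_{\mathcal E}\,|q_k(y_{k+1})-q_k(y_k)|^2\le c(d_k+d_{k+1}).\tag{29}$$

Let $j=k-2M-1\ge0$, and let $\mathcal I$ be the interval between $y_{k|j}$ and $y_{k+1|j}$. By (22), the increment of $q_k$ over $\mathcal I$ is at least $\omega$ times the length of $\mathcal I\cap U_k$.

For all but countably many $\lambda$, we have $\mathbb P(\lambda\in U_k)=a^2+(1-a)^2\ge1/2$, where $a=\mathbb P(\lambda+\eta_0>0)$. The state $x_j$, the event $\mathcal E$ and the set $U_k$ are mutually independent. Jensen's inequality gives
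$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|q_k(y_{k+1|j})-q_k(y_{k|j})|^2\big]\ge\frac{\omega^2}{4\,(2M)!}\,\mathbb E|y_{k+1|j}-y_{k|j}|^2.$$
The two predictions differ from $y_k$ and $y_{k+1}$ by at most $cg\sum_{l=j}^k\|v_l\|$. Using (29) and the Lipschitz bound on $\mathcal E$, we obtain
$$\mathbb E|y_{k+1}-y_k|^2\le c\,\mathbb E(d_k+d_{k+1})+cg^2\sum_{l=j}^kX_l.\tag{30}$$

**Step 4 (observability).** Since $(A,C)$ is observable and $A-I$ is invertible,
$$\|x_k\|^2\le c\sum_{l=0}^{n-1}\|CA^l(A-I)x_k\|^2\le c\sum_{l=k}^{k+n-1}\big(\|y_{l+1}-y_l\|^2+g^2\|v_l\|^2\big).\tag{31}$$
Combining (28), (30) and (31) over all channels gives
$$\sum_{k<N}\mathbb E\|x_k\|^2\le cg\sum_{k\le N+n}X_k+O(1)\le cg\sum_{k<N}\big(\mathbb E\|x_k\|^2+\nu^2\big)+O(1).$$
The last step uses $X_{k+1}\le cX_k$. Once $cg\le1/2$, the state terms on the right can be absorbed into the left side, and (26) follows. ∎

**Corollary 1.** Consider (15) with $\eta_k\sim\mathcal N(0,\sigma^2I)$. Fix the gain values $\kappa_i$ and continuous-time integrator frequencies $\bar\omega_i>0$, and set $\omega_i=\bar\omega_iT$. For every $a>0$ and every sufficiently small $T$, there are $c,g_0>0$ such that the following hold for $0<g\le g_0$ and $\|R\|\le gT$.

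1. Without noise, both loops are asymptotically stable.
2. The bimodal loop satisfies $\liminf_NN^{-1}\sum_{k<N}\mathbb E\|x_k\|^2\ge a\sigma^2$.
3. The trimodal loop satisfies $\limsup_NN^{-1}\sum_{k<N}\mathbb E\|x_k\|^2\le cg\sigma^2$.

*Proof.* The first statement is [1, Theorems 3 and 5]. The second is Theorem 1 with $\beta=1/2$ and $r_*^2=2a$. The constants in Theorem 2 depend on the plant only through its dimensions, bounds on $P,P^{-1},B,C$, and the first constant in (31). For fixed small $T$, these are uniform for $R$ near zero. This gives the third statement. ∎

## V. APPLICATION: CONTROL NOISE IN A MEMS FORCE SENSOR

The run structure of Section III also gives the size of the control noise when the plant is at rest.

**Proposition 1.** Let a single HIGS be in its stationary regime with i.i.d. input $e_k\sim\mathcal N(0,\sigma^2)$. The trimodal output satisfies $\mathbb Ev_k^2\le(2+8/\pi)\omega^2\sigma^2$. The bimodal output satisfies
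$$\lim_{\omega/\kappa\to0}\frac{\mathbb Ev_k^2}{\kappa^2\sigma^2}=2\int_0^\infty\frac{tQ(t)}{\Phi(t)}\,dt\in\big[\tfrac12,1\big].$$

*Proof.* The modulus of the trimodal output is at most $\omega$ times the sum of $|e_j|$ over the current run. The run length $l$ is independent of these moduli, with $\mathbb El=2$ and $\mathbb E[l(l-1)]=4$. Since $(\mathbb E|e_j|)^2=2\sigma^2/\pi$, the first bound follows.

For the bimodal output, dominated convergence reduces the claim to $\epsilon=0$. There, (14) gives $\mathbb P(|w_0|>t)=Q(t)/\Phi(t)$. Finally, $1/2\le\Phi(t)\le1$ for $t\geq 0$, and $\int_0^\infty tQ(t)\,dt=1/4$. ∎

Thus the bimodal noise floor scales with the gain value, while the trimodal floor is bounded in terms of the integrator frequency. For small $\omega/\kappa$, the ratio of their root mean square values is at least $0.33\,\kappa/\omega$.

The two channels in [1] have $\kappa/\omega\approx16.1$ and $11.7$, for which this expression gives about $5.3$ and $3.9$. The measured ratio was $3\text{ mV}/0.7\text{ mV}\approx4.3$. This comparison indicates only the order of magnitude, since the experiment was in closed loop and its noise need not have been white.

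## VI. CONCLUSION

The bimodal and trimodal HIGS obey the same noise-free stability theorem, but can behave very differently under sensor noise. At low gain, the trimodal controller keeps the plant energy at most proportional to the gain for every i.i.d. noise of finite second moment. With Gaussian white noise, fast sampling and sufficiently light damping, the bimodal controller sustains a vibration far above the noise level. The zeroing mode is what removes this self-excitation.

Theorem 1 concerns long-run averages. It gives no numerical values for $T_0$, $g_0$ or the time needed for the vibration to develop, and we do not claim that the device in [1] operates in this regime. Estimating these quantities and treating colored noise remain open.
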